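# Nearly Orthogonal Tasks Yield a Worst-Case Capacity Law for PAVE Specifications Sharing One Secret Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

PAVE specifications are comparable only if they are generated with the same Gaussian matrix, and their noise-free privacy guarantee requires this matrix to stay secret. Each published specification carries information about it. The existing guarantee stops once the stacked queries have more rows than the layer width. In this paper, we determine how far this limit can be pushed for one layer of non-adaptive PAVE. The observer sees specifications but not models, tasks are drawn independently from a known population, and risk is averaged over the target task. Queries are well-conditioned $k$-row matrices with arbitrarily dependent entries, and two independent tasks are within $M^{-1/2}$ of orthogonal in a high-moment sense.

For rank $r\ge\log^{10}M$ with $rk\le M^{1/10}$, let $\nu=\log M/\log(rk)$. The worst-case number of specifications that can share one matrix is $M^{\Lambda}$, where

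$$\Lambda=\tfrac12\max\Big\{\nu-\tfrac{k(k+1)}4,\ 0\Big\}$$

up to an additive error $O(1+\nu\log\log M/\log(rk))$. Whitening the queries removes the term $k(k+1)/4$. First, we prove that below this number, every such population retains the single-release risk bound, up to a constant factor and a vanishing term. Second, we construct a population for which, above this number, an observer recovers the matrix and distinguishes any two bounded queries at inverse-polynomial distance.

## 1 Introduction

A model repository becomes more useful as it grows, provided that users can find the models they need. The learnware paradigm [Zhou, 2016] supports this search by attaching a specification to each model. A dock system collects specifications from many developers and matches them against user requirements. A privacy guarantee for specifications should therefore survive the growth of the dock.

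The PAVE specification [Shi *et al.*, 2026] describes a task by a low-rank parameter variation. Lei *et al.* [2026] observed that, in its non-adaptive form, it is a Gaussian sketch $H(D)A^\top$ of a query $H(D)\in\mathbb R^{k\times m}$. They proved that it is differentially private (DP) without added noise if $A$ is secret and the covariance $H(D)H(D)^\top$ is stable. They also proved that publishing $A$ destroys the guarantee.

However, identification forces the dock to reuse $A$. For this case, Lemma 7.13 of Lei *et al.* [2026] requires the stacked queries to have full row rank, so it covers at most $m/k$ specifications. If the observer knows the other developers' queries, this limit is real, since about $m/k$ generic specifications determine $A$. An outside observer is in a different position. She can read every specification and may know how tasks are distributed, but she does not hold the other developers' data. How many specifications can the dock publish before she can attack one developer?

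In this work, we answer this question for populations of well-conditioned, nearly orthogonal tasks, in the rank range stated above. We assume no independence between the entries of a query, since gradients of a shared network need not have any. Our contributions are as follows:

- We prove that a random target stays protected after $b$ arbitrary bits about $A$ and $t$ adaptive linear probes are leaked, provided the leak is independent of the target and $b+rt\ll M/(rk)$ (Theorem 3.1).
- We prove that a catalogue of specifications, possibly of superpolynomial size, can be simulated from a leak this small (Theorem 3.2).
- We construct a population and an attack that match the resulting bound (Theorems 4.1 and 4.2). When $\log^2(rk)\ge\log M\log\log M$, the two bounds differ by a factor $M^{O(1)}$.

The law gives the query covariance a second role. It is all that one specification reveals, but in a catalogue it also lets the observer sort specifications into groups. This can reduce a superpolynomial capacity to a polynomial one.

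## 2 Preliminaries and Methodology

### 2.1 Background of Shared-Secret Docks

**Submitting stage.** A developer's dataset $D$ determines a query $H=H(D)\in\mathbb R^{k\times m}$ in the coordinates of the public specification subspace. As in Theorem 3.5 of Lei *et al.* [2026], the query does not depend on the secret $A\in\mathbb R^{r\times m}$, whose entries are i.i.d. $\mathcal N(0,1/r)$. We put $G=\sqrt rA^\top$ and write the rescaled specification as $HG\in\mathbb R^{k\times r}$. It has $d=rk$ entries.

**Deploying stage.** A user's query is sketched with the same $G$ and compared with the stored specifications by cosine similarity. With independent matrices, the cosine would have mean zero for every pair of tasks.

### 2.2 Formalization of Dock-Level Privacy Concerns

Let $\theta(H,\tilde H)$ be the smallest principal angle between the row spaces of two queries.

**Definition 2.1** (Task population). *A law $\Pi$ on $\mathbb R^{k\times m}$ is an $(M,\kappa)$-population if independent $H,\tilde H\sim\Pi$ satisfy*

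$$I\preceq HH^\top\preceq\kappa^2I\ \text{ a.s.},\qquad \big(\mathbb E\cot^{3d}\theta(H,\tilde H)\big)^{1/(3d)}\le M^{-1/2}.\tag{1}$$

*If $\kappa=1$, the population is whitened.*

The first condition is the non-degeneracy condition of Lei *et al.* [2026], rescaled. The second makes $M$ an effective dimension and excludes atoms.

For example, let $k=1$ and $H=X^\top/\|X\|$ with $X$ isotropic and log-concave. For a unit vector $v$, Borell's lemma gives $\|\langle X,v\rangle\|_{L^{6d}}\le Cd$. If $d\le\sqrt m/C$, the reciprocal length of the projection of $X$ onto $v^\perp$ has $L^{6d}$ norm at most $C/\sqrt m$ [Paouris, 2012]. By Cauchy–Schwarz, (1) holds with $M=m/(Cd^2)$.

**The inference game.** The observer knows $\Pi$.

1. She receives a catalogue $\mathcal C=(H_1G,\dots,H_JG)$, where the $H_j\sim\Pi$ are independent and hidden.
2. She adaptively chooses $t$ probes $v\in\mathbb R^m$ and receives each $v^\top G$. Submitting a query of her own costs $k$ probes. Her view so far is $W$.
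3. An independent target $H\sim\Pi$ is drawn, with a neighbour $H'=\phi(H)$ such that $\|H'-H\|_2\le\Delta$. She is told both and must decide which one produced a new specification.

Here $\Delta$ is the sensitivity of the query to one record.

**Definition 2.2** (Dock-level disclosure risk). *With the supremum taken over probing strategies and measurable maps $\phi$,*

$$\mathrm{Risk}_\Pi(J,t)=\sup\ \mathbb E_{H\sim\Pi}\ \mathrm{TV}\big(\mathrm{Law}(W,HG\mid H),\ \mathrm{Law}(W,H'G\mid H)\big).$$

This is the advantage-style disclosure risk of Lei *et al.* [2026] with side information $W$, except that the target is averaged over. It is therefore weaker than worst-case DP. The order of the game matters, since an observer who could probe the rows of the target would win at once.

**Standing assumptions.** We fix $\kappa\ge1$ and $\beta>0$, write $L=\log M$, and assume

$$M\ge M_0,\qquad r\ge L^{10},\qquad d\le M^{1/10},\qquad M^{-\beta}\le\Delta\le\tfrac14.\tag{2}$$

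The constants $M_0$ and $C$ depend only on $\kappa$ and $\beta$, and $C$ may change between occurrences. We set

$$\nu=\frac{L}{\log d},\qquad \omega=\frac{\log L}{\log d},\qquad a=\begin{cases}0,&\kappa=1,\\ k(k+1)/4,&\kappa>1,\end{cases}\qquad \Lambda=\frac{[\nu-a]_+}2 .$$

## 3 Privacy Guarantees for Shared-Secret Docks

We first replace the catalogue by an arbitrary short message about the secret.

**Theorem 3.1** (Resilience to bounded leakage). *Let $\Pi$ be an $(M,\kappa)$-population. Suppose that in Step 1 the observer instead receives a function $Z(G)$ taking at most $e^b$ values, where $b\ge1$. Then her risk is at most*

$$C\sqrt d\,\Delta+C\Big(\frac{d(b+rt)}M\Big)^{1/4}.$$

The first term is the bound for a single release with no side information. The tolerated leakage is optimal up to a factor $d^{O(1)}$. Indeed, populations of width $m=\lceil d^6M\rceil$ exist (Lemma 7.4), and $m$ probes reveal $G$.

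We next show that a large catalogue amounts to a short message.

**Theorem 3.2** (Compression of the catalogue). *Assume (2) and let $\Pi$ be an $(M,\kappa)$-population. Let $\Gamma=(L^{12}r)^a\le M$, let $1\le p\le L$ be an integer, and let*

$$J\le\big(\sqrt M/(2d)\big)^p.$$

*There are a function $Z(G)$ with at most $\exp(\Gamma d^{p+1})$ values and a catalogue $\tilde{\mathcal C}$, generated from $Z(G)$ and independent randomness, such that*

$$\mathrm{TV}\big(\mathrm{Law}(G,\mathcal C),\mathrm{Law}(G,\tilde{\mathcal C})\big)\le CM^{-1/5}.$$

**Corollary 3.3** (Risk of a large dock). *Under the assumptions of Theorem 3.2,*

$$\mathrm{Risk}_\Pi(J,t)\le C\sqrt d\,\Delta+C\Big(\frac{\Gamma d^{p+2}+d^2t}M\Big)^{1/4}+CM^{-1/5}.$$

**Remark 3.4.** *Three features of these results are worth noting.*

**Low-degree information.** The catalogue need not resemble independent Gaussian noise. The observer may learn its moments up to degree $p$ very accurately. Each further degree multiplies the permitted catalogue size by about $\sqrt M/d$, but multiplies the message length only by $d$.

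**Covariance shape.** A specification reveals its $k(k+1)/2$ covariance entries to precision about $r^{-1/2}$. The observer can thus form about $r^a$ groups and estimate moments within each. This is the source of $\Gamma$.

**Similar tasks.** Suppose each query is $H+F$, where $H\sim\Pi$, and $F$ is independent of $(H,G)$ with rows in a fixed $t_0$-dimensional subspace. Revealing each $F$ and probing that subspace reduces this model to ours with $t+t_0$ probes. Hence tasks may share large components or cluster around common centres. Only their independent residuals must satisfy (1).

## 4 Risk Analysis

### 4.1 Recovery of the Secret from the Catalogue

**Theorem 4.1** (A matching attack). *Assume (2). There is an $(M,\kappa)$-population of width $m=\lceil d^6M\rceil$ and a number*

$$J_0\le M^{\Lambda+C(1+\nu\omega)}$$

*such that, from $J_0$ specifications and no probes, Algorithm 1 returns $\hat G$ with $\|\hat G-G\|_F\le M^{-\beta-1}$ with probability at least $1-C/d$.*

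A typical task in this population is a uniformly random frame with a few small spikes, whose signs obey one parity constraint. All spikes but one lie in the first $r$ columns, which we call anchors. Their positions, together with the covariance of the task, encode the column of the remaining spike. The corresponding row of $G$ then appears in its own coefficients of a moment polynomial.

**Algorithm 1** Recovery of the dock secret

1. Read the covariance of each specification by rounding a block of its Gram matrix, and undo this covariance.
2. Recover the anchor rows of $G$ from the first and third moments.
3. For each covariance, estimate one moment polynomial of higher odd degree.
4. Express these polynomials in the anchor basis and read off the other rows of $G$.

### 4.2 Capacity of a Dock

**Theorem 4.2** (Capacity law). *Assume (2).*

*(i) If $J\le M^{\Lambda-6(1+\nu\omega)}$ and $t\le M/d^6$, then every $(M,\kappa)$-population, of any width, satisfies*

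$$\mathrm{Risk}_\Pi(J,t)\le C\sqrt d\,\Delta+C/d.$$

*(ii) Some $(M,\kappa)$-population satisfies $\mathrm{Risk}_\Pi(J,0)\ge1-C/d$ for all $J\ge M^{\Lambda+C(1+\nu\omega)}$.*

When $\sqrt d\,\Delta\to0$, the worst-case risk therefore passes from $o(1)$ to $1-o(1)$ at $\log_MJ=\Lambda\pm O(1+\nu\omega)$. The error is $O(1)$ if $\log^2d\ge L\log L$. It is $o(\nu)$ whenever $d=M^{o(1)}$ grows faster than every power of $L$.

### 4.3 Capacity–Utility Trade-off of PAVE

Increasing $r$ or $k$ retains more information for identification, but the two have different effects on capacity. Consider $\log d\sim L^{2/3}$, so that $\nu\sim L^{1/3}$.

| Queries | Worst-case capacity |
|---|---|
| Whitened | $M^{\nu/2+O(1)}$ |
| Fixed $\kappa>1$, with $k(k+1)<4\nu$ | $M^{\nu/2-k(k+1)/8+O(1)}$ |
| Fixed $\kappa>1$, with $k(k+1)\ge4\nu$ | At most $M^{O(1)}$ |

The bound of Lei *et al.* [2026] for one release depends on $r$ and $k$ only through $rk$. At dock level, the same holds for our law only after whitening. Replacing $H$ by $(HH^\top)^{-1/2}H$ preserves row spaces, and hence the angle condition in (1). For $k=1$ it leaves all cosine scores unchanged. For $k>1$ it changes them, and we do not analyze the effect on identification.

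## 5 Related Work

The privacy of secret Gaussian sketches was established by Blocki *et al.* [2012] and sharpened by Lev *et al.* [2025]. Hu *et al.* [2026] study expanded LoRA updates. Bianchi *et al.* [2016] show that a Gaussian matrix used once reveals only the energy of a signal, and propose normalization to hide it. The closest work is Lei *et al.* [2026], whose mechanism and disclosure risk we adopt. Attacks on a reused secret transformation from distributional knowledge go back at least to Liu *et al.* [2006], who treat distance-preserving maps.

Our compression theorem is related to the near-Gaussianity of random projections [Diaconis and Freedman, 1984]. Reeves [2017] bounds the information that one noisy projection carries about the matrix, using two independent copies of the signal. We use the same device. Summing such polynomially small one-sample bounds covers only polynomially many samples, and we pass this limit by revealing the non-Gaussian low-degree part.

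Anderson *et al.* [2014] and Regev and Vijayaraghavan [2017] prove superpolynomial lower bounds for parameter estimation in independent component analysis or Gaussian mixtures. We borrow the latter's idea of counting low-order moments, and the use of a net to bound information [Yang and Barron, 1999]. Those lower bounds concern particular parametric families. Ours covers every population satisfying (1), and protects a target whose two candidate values are known.

Finally, Lemma 7.1 is the entropic Gaussian Brascamp–Lieb inequality [Carlen and Cordero-Erausquin, 2009]. Hiding a signal from low-order moments by parity is standard for planted constraint problems [Feldman *et al.*, 2015]. Step 2 of Algorithm 1 is Jennrich's method [Leurgans *et al.*, 1993; Bhaskara *et al.*, 2014].

## 6 Concluding Remarks

This paper determines, up to the stated error in the exponent, how many non-adaptive PAVE specifications can share one secret in the worst case over nearly orthogonal, well-conditioned task populations. The answer can be superpolynomial in the effective dimension. Without whitening, its exponent falls quadratically in the number of query rows.

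The results are asymptotic and do not certify present layer sizes. The attack uses a constructed population, and particular populations may be safer. We treat one layer and exclude the released models from the view. Other layers or models could help an observer sort the catalogue, and their effect remains open.

## Ethical Statement

This work is theoretical and uses no personal data. The attack is included to identify when a shared secret can no longer be relied upon.

## 7 Proofs

We first collect standard Gaussian facts. We then prove the leakage and compression theorems, construct the hard population, and analyze the attack.

### 7.1 Notation

We write $\gamma$ for a standard Gaussian law and put $s=\lceil L^2\rceil$. By (2), $\nu\ge10$, $\omega\le1/10$ and $s=o(r)$. A *frame* is a matrix with orthonormal rows. Each query factors as $H=RQ$, where $R=(HH^\top)^{1/2}$ and $Q$ is a frame. For two queries, $c=\cos\theta=\|Q\tilde Q^\top\|_2$.

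For finite measures, let $\mathrm{Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For probability measures,

$$\mathrm{TV}(\mu^{\otimes J},\mu'^{\otimes J})\le\sqrt J\,\mathrm{Hel}(\mu,\mu').\tag{3}$$

If $\mu$ is a probability measure, normalizing $\mu'$ at most doubles $\mathrm{Hel}(\mu,\mu')$. We normalize the zero measure to $\gamma$.

### 7.2 Auxiliary Facts on Gaussian Space

Let $\mathbf h_n(z)$ be the vector of orthonormal Hermite polynomials of total degree $n$ on $\mathbb R^{k\times r}$. It has $N_n=\binom{d+n-1}n$ entries. For (F1)–(F3), see Janson [1997]. For (F4), see Vershynin [2018, Theorem 4.6.1].

**(F1)** For frames $Q,\tilde Q$, the matrix $\mathbb E[\mathbf h_n(QG)\mathbf h_{n'}(\tilde QG)^\top]$ vanishes if $n\ne n'$. It has operator norm at most $c^n$ if $n=n'$.

**(F2)** Mehler's formula gives $\sum_nx^n\|\mathbf h_n(z)\|^2=(1-x^2)^{-d/2}e^{x\|z\|_F^2/(1+x)}$ for $0\le x<1$. Taking $x=1/d$ shows that $\|\mathbf h_n(z)\|^2\le Cd^n$ when $\|z\|_F^2\le20d$.

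**(F3)** A polynomial $f$ of degree $n$ in Gaussian variables satisfies $\|f\|_{L^u}\le u^{n/2}\|f\|_{L^2}$ for $u\ge2$.

**(F4)** If $z$ is a standard Gaussian $k'\times r$ matrix and $k'\le s\le r$, then $\|zz^\top-rI\|_2\le C\sqrt{rs}$ with probability at least $1-e^{-4s}$.

**Lemma 7.1** (Entropy of random projections). *Let $\mu$ be a probability measure with bounded density with respect to $\gamma$. Let $P$ be a random orthogonal projector with $\mathbb EP\preceq\lambda I$. Then $\mathbb E\,\mathrm{KL}(P_\#\mu\|P_\#\gamma)\le\lambda\,\mathrm{KL}(\mu\|\gamma)$.*

*Proof.* Let $\mu_u=\varphi_u\gamma$ be the Ornstein–Uhlenbeck evolution of $\mu$. De Bruijn's identity gives $\mathrm{KL}(\mu\|\gamma)=\int_0^\infty\mathbb E_{\mu_u}\|\nabla\log\varphi_u\|^2du$. The evolution commutes with $P$, and the score of the projected law is a conditional expectation of $P\nabla\log\varphi_u$. Hence $\mathrm{KL}(P_\#\mu\|P_\#\gamma)\le\int_0^\infty\mathbb E_{\mu_u}\|P\nabla\log\varphi_u\|^2du$. Now average over $P$. □

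### 7.3 Proof of Resilience to Bounded Leakage

**Lemma 7.2** (The target sketch is nearly independent of the view). *In the setting of Theorem 3.1, for every admissible $H'=\phi(H)$,*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(H'G\mid W,H'),\mathrm{Law}(H'G\mid H')\big)\le C\sqrt d\,\Delta+C\big(d(b+rt)/M\big)^{1/4}.$$

*Proof.* We condition on the observer's independent randomness, so that her strategy is deterministic.

*Step 1: reveal the heavy directions.* Let $\Phi=\mathbb EH^\top H$ and $\Phi'=\mathbb EH'^\top H'$. By (1),

$$\|\Phi\|_F^2=\mathbb E\|H\tilde H^\top\|_F^2\le k\kappa^4/M.\tag{4}$$

Fix $\lambda>0$. Let $P_0$ project onto the eigenspaces of $\Phi'$ with eigenvalue above $\lambda$, and put $x=\mathrm{tr}(\Phi'P_0)$. Since $\mathrm{rank}\,P_0\le x/\lambda$,

$$x\le2\,\mathrm{tr}(\Phi P_0)+2k\Delta^2\le2\|\Phi\|_F\sqrt{x/\lambda}+2k\Delta^2.$$

It follows that

$$x\le4\|\Phi\|_F^2/\lambda+4k\Delta^2.\tag{5}$$

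We add $P_0G$ to $W$ before probing starts, which can only increase the quantity to be bounded. Let $P=P_0+P_1$ project onto all revealed directions. Then $\mathrm{rank}\,P_1\le t$ and $P_0\Phi'P_1=0$.

*Step 2: describe the posterior.* For a fixed value $z$, run the strategy with $z$ in place of $Z(G)$, and call the transcript $T_z$. Orthogonalize each probe against the directions already revealed. By induction and rotational invariance, the answers to the normalized new directions are independent standard Gaussian vectors. Given $T_z$, the unrevealed part of $G$ is standard Gaussian. Call this conditional law of $G$ the *reference law*.

The true posterior given $W=(z,T_z)$ is the reference law conditioned on $\{Z(G)=z\}$. Its divergence from the reference law is $\log(1/\pi_z)$, where $\pi_z=\Pr[Z=z\mid T_z]$. Since $\sum_z\mathbb E[\mathbf 1_{Z=z}/\pi_z]\le e^b$, Jensen's inequality bounds the expected divergence by $b$.

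Summing over $z$ also gives $\mathbb E\exp(\|P_1G\|_F^2/4)\le e^b2^{rt/2}$, so $\mathbb E\|P_1G\|_F^2\le4b+2rt$. As $H'$ is independent of $(G,W)$,

$$\mathbb E\|H'P\|_F^2\le x+\lambda t,\qquad\mathbb E\|H'PG\|_F^2\le rx+\lambda(4b+2rt).\tag{6}$$

*Step 3: compare the laws of the sketch.* Let $\mathcal E=\{\|H'P\|_F\le1/2\}$ and $H_\perp=H'(I-P)$. By (6), $\Pr[\mathcal E^c]\le2\sqrt{x+\lambda t}$. Since $H'H'^\top\succeq\frac9{16}I$, we have $H_\perp H_\perp^\top\succeq I/4$ on $\mathcal E$.

Let $P'$ be the projector onto the row space of $H_\perp$ on $\mathcal E$, and zero otherwise. Then $P'\preceq4H_\perp^\top H_\perp$, so $\mathbb E[P'\mid W]\preceq4\lambda I$. On $\mathcal E$, given $(W,H')$, the sketch $H'G$ is a function of $P'G$. Apply Lemma 7.1 to the unrevealed part of $G$. It shows that the divergence between the posterior and reference laws of $H'G$, multiplied by $\mathbf 1_{\mathcal E}$, has expectation at most $4\lambda b$.

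Under the reference law, $H'G$ is Gaussian with mean $H'PG$ and column covariance $H_\perp H_\perp^\top$. On $\mathcal E$, the Gaussian KL formula bounds its divergence from $\mathrm{Law}(H'G\mid H')$ by $\|H'PG\|_F^2+r\|H'P\|_F^2$.

Two applications of Pinsker's inequality and (6) now bound the desired expectation by $C\sqrt{rx+\lambda(b+rt)}$. Take $\lambda=\|\Phi\|_F\sqrt{r/(b+rt)}$ and use (4) and (5). □

*Proof of Theorem 3.1.* Apply Lemma 7.2 to $\phi$ and to the identity map. By the triangle inequality, it remains to compare $HG$ and $H'G$ without side information. The eigenvalues of $H'H'^\top$ relative to $HH^\top$ lie in $[(1-\Delta)^2,(1+\Delta)^2]$. Hence the KL divergence is at most $Cd\Delta^2$, and Pinsker's inequality finishes the proof. □

### 7.4 Proof of the Compression Theorem

For an invertible $k\times k$ matrix $S$ and $z\sim\gamma$, let $w_S$ be the density of $Sz$ with respect to $\gamma$.

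**Lemma 7.3** (Covariance cells). *Assume $\Gamma\le M$. There are a partition of the possible matrices $R$ into cells with representatives $R_0$, a set $\Omega\subset\mathbb R^{k\times r}$, and a linear space $\mathcal W$ of functions, such that the number of cells times $\dim\mathcal W$ is at most $\Gamma$. For each $R$ in a cell, $S=R_0^{-1}R$ satisfies:*

1. *$\Pr[Sz\notin\Omega]\le e^{-4s}$.*
2. *On $\Omega$, we have $e^{-1}\le w_S\le e$ and $\|S^{-1}y\|_F^2\le20d$.*
3. *On $\Omega$, we have $|w_S-w'_S|\le e^{-4s}$ for some $w'_S\in\mathcal W$.*

*Proof.* If $\kappa=1$, take one cell, $S=I$, $\Omega=\{\|y\|_F^2\le20d\}$, and the constant functions. Item 1 follows from $\Pr[\chi_d^2>20d]\le2^{d/2}e^{-5d}$.

If $\kappa>1$, then $\Gamma\le M$ implies $k\le L$. Partition each of the $2a$ free entries of $R$ into intervals of length $L^{-3}r^{-1/2}$, and choose a member of each nonempty cell. There are at most $(3\kappa L^3\sqrt r)^{2a}$ cells, and $\|S-I\|_F\le L^{-2}r^{-1/2}$.

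Let $\Omega=\{\|yy^\top-rI\|_2\le C_1\sqrt{rs}\}$. For a large constant $C_1$, (F4) gives item 1. The norm bound in item 2 follows from $s=o(r)$. With $E=(SS^\top)^{-1}-I$,

$$\log w_S(y)=\tfrac r2\big(\log\det(I+E)-\mathrm{tr}E\big)-\tfrac12\langle E,yy^\top-rI\rangle.$$

On $\Omega$, its absolute value is at most $CL^{-4}+CL^{-2}\sqrt{ks}\le1$. This proves item 2.

The function $\log w_S$ is affine in the $2a$ free entries of $yy^\top$. Truncating the exponential series below degree $s$ has error at most $e/s!\le e^{-4s}$. The truncation lies in a fixed space of dimension at most $s^{2a}$. Finally, $(3\kappa sL^3\sqrt r)^{2a}\le\Gamma$. □

*Proof of Theorem 3.2.* Call a cell heavy if its probability is at least $e^{-2s}$. The other cells have total probability at most $Me^{-2s}\le e^{-s}$.

In Steps 1–4, we condition on one heavy cell and multiply specifications by $R_0^{-1}$, so that they equal $SQG$. Conditioning both copies in (1) increases the norm there by a factor at most $e^{4s/(3d)}\le2$. Thus $u=\cot\theta$ satisfies $\|u\|_{L^{3d}}\le\rho:=2M^{-1/2}$. Below, $\|\cdot\|$ is the $L^2$ norm jointly in $G$ and $y$, with $y$ integrated against $\gamma$ on $\Omega$.

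*Step 1: expand the density in the secret.* For $y\in\Omega$, define

$$f_n(G,y)=\mathbb E_H\big[w_S(y)\,\langle\mathbf h_n(S^{-1}y),\mathbf h_n(QG)\rangle\big].$$

Put $\psi_S(y)=w_S(y)\|\mathbf h_n(S^{-1}y)\|_2$. By (F1), the $f_n$ are orthogonal and

$$\mathbb E_Gf_n(G,y)^2\le\mathbb E_{H,\tilde H}\big[c^n\psi_S(y)\psi_{\tilde S}(y)\big].\tag{7}$$

Item 2 and a change of variables give $\int_\Omega\psi_S^2d\gamma\le eN_n$. Therefore $\|f_n\|^2\le eN_n\mathbb Ec^n$.

We have $N_{n+j}\le d^nN_j$ and $\sum_jN_jc^j=(1-c)^{-d}$. Also $c\le u$, and $(1-c)^{-1}=1+u^2+u\sqrt{1+u^2}\le(1+2u)^2$. For $0\le n\le d$, it follows that

$$\sum_{j\ge n}\|f_j\|^2\le e\,d^n\,\mathbb E\big[u^n(1+2u)^{2d}\big]\le e(d\rho)^n(1+2\rho)^{2d}\le C(d\rho)^n.\tag{8}$$

The middle inequality follows by expanding in powers of $u$, all of order at most $3d$.

Hence $f=\sum_nf_n$ converges in $L^2$. Let $\varphi$ be bounded and supported on $\Omega$. Then $\int f_n\varphi\,d\gamma$ is the average over $H$ of the degree-$n$ Hermite component of $z\mapsto\varphi(Sz)$, evaluated at $QG$. Summing in $L^2(G)$, by dominated convergence over $H$, gives $\int f\varphi\,d\gamma=\mathbb E_H\varphi(SQG)$. So $f(G,\cdot)$ is the density on $\Omega$ of the law $\mu_G$ of one specification given $G$.

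*Step 2: the truncation is rarely small.* Let $F=\sum_{n\le p}f_n$. For each $y\in\Omega$, we have $f_0\ge e^{-1}$. By (7) and (F2), $\mathbb E_Gf_n(G,y)^2\le C(d\rho)^n$ for $n\le p$. By (F3),

$$\|F(\cdot,y)-f_0(y)\|_{L^{4s}(G)}\le C\sum_{n\ge1}(4sd\rho)^{n/2}=o(1).$$

Markov's inequality shows that $\mathcal B=\{(G,y):F<1/(2e)\}$ has measure at most $e^{-4s}$.

*Step 3: pass to Hellinger distance.* Off $\mathcal B$, we have $(\sqrt f-\sqrt{F_+})^2\le2e(f-F)^2$. On $\mathcal B$, we use the bound $|f-F|$ and Cauchy–Schwarz. With (8), this gives

$$\big\|\sqrt f-\sqrt{F_+}\big\|^2\le C(d\rho)^{p+1}+Ce^{-2s}.\tag{9}$$

*Step 4: discretize.* Define $F'$ like $F$, with $w'_S$ in place of $w_S$. The argument for (7), with (F2), gives $\|F-F'\|\le Ce^{-4s}$. In particular, $\|F'\|\le C$. Each $F'(G,\cdot)$ lies in the span of products of $\mathcal W$ with polynomials of degree at most $p$. This fixed space has dimension $N\le2d^p\dim\mathcal W$.

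Choose an $e^{-s}$-net of its $L^2(\Omega,\gamma)$ ball of radius $e^s$, with at most $e^{3sN}$ points. Let $g_G$ be a nearest net point to $F'(G,\cdot)$. Since $\|F'\|\le C$, values outside the ball contribute at most $Ce^{-s}$ to the expected distance. Hence $\mathbb E_G\int_\Omega|F-g_G|\,d\gamma\le Ce^{-s}$.

Let $\tilde\mu_G$ be the normalization of $(g_G)_+\mathbf 1_\Omega\gamma$. Item 1, (9), and the inequality $(\sqrt{x_+}-\sqrt{x'_+})^2\le|x-x'|$ give

$$\mathbb E_G\mathrm{Hel}^2(\mu_G,\tilde\mu_G)\le C(d\rho)^{p+1}+Ce^{-s}.\tag{10}$$

*Step 5: simulate.* Let $Z(G)$ list the net points of all heavy cells. The logarithm of its number of values is at most $6s\Gamma d^p\le\Gamma d^{p+1}$.

To simulate a specification, draw a cell with its true probability. If it is heavy, sample from $\tilde\mu_G$ and multiply by $R_0$. Otherwise output zero. By convexity of $\mathrm{Hel}^2$, (10) also holds for the resulting mixtures. Since $J\le(d\rho)^{-p}\le e^{s/2}$, (3) bounds the total error by

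$$C\big(d\rho+e^{-s/2}\big)^{1/2}\le CM^{-1/5}.\qquad\square$$

*Proof of Corollary 3.3.* Theorem 3.2 controls the joint law with $G$. We may therefore substitute $\tilde{\mathcal C}$ throughout the game, including the probing step, at a cost of $CM^{-1/5}$. Now apply Theorem 3.1 with $b=\Gamma d^{p+1}$. □

### 7.5 Construction of the Hard Population

Let $m=\lceil d^6M\rceil$ and $\sigma=m^{-1/4}$. Let $p$ be the least even integer with $p\ge[\nu-a]_++13\nu\omega+10$, and let $q=p+1$. Then $q\le4\nu\le L$, so

$$q!\le d^q\le M^4.\tag{11}$$

**Spiked frames.** A *pattern* is a matrix $U\in\mathbb R^{k\times m}$ with at most $q$ nonzero entries, lying in distinct columns and of magnitude at most $2\sigma$. Thus $UU^\top$ is diagonal with norm at most $4q\sigma^2\le1/2$. Its spiked frame is

$$Q=U+(I-UU^\top)^{1/2}O,$$

where $O$ is a uniformly random frame supported on the zero columns of $U$.

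**Lemma 7.4** (Spiked frames are nearly orthogonal). *Every mixture of spiked frames is an $(M,1)$-population.*

*Proof.* Clearly $QQ^\top=I$. Condition on the two patterns. We have

$$c\le\|U\tilde U^\top\|_2+\|U\tilde O^\top\|_F+\|O\tilde Q^\top\|_F.$$

The first term is at most $4q/\sqrt m$. Each entry of the other two matrices is the inner product of a uniform unit vector, in dimension at least $m/2$, with an independent vector of length at most one. Hence $\|c\|_{L^{6d}}\le Ck\sqrt{d/m}$.

Now condition on $\tilde Q$. Let $P$ project onto the vectors in $\ker\tilde Q$ supported on the zero columns of $U$. Its rank is at least $m-q-k$. Write $O=(\Xi\Xi^\top)^{-1/2}\Xi$, with $\Xi$ standard Gaussian on those columns. Since $\sin\theta$ is at least the smallest singular value of $QP$,

$$\sin^{-2}\theta\le2\|\Xi\|_F^2\ \mathrm{tr}\big[(\Xi P\Xi^\top)^{-1}\big].$$

Here $\|\Xi\|_F^2$ is a sum of $k$ chi-square variables, and the trace is a sum of $k$ inverse chi-square variables. All have between $m/2$ and $m$ degrees of freedom. The two sums have $L^{6d}$ norms at most $Ckm$ and $Ck/m$. Applying Cauchy–Schwarz twice gives $\|\cot\theta\|_{L^{3d}}\le Ck^2\sqrt{d/m}\le M^{-1/2}$. □

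**Tags.** If $\kappa=1$, there is one tag $\tau$, with $R_\tau=I$. If $\kappa>1$, let $k_0=\min\{k,\lfloor L\rfloor\}$. A tag is a symmetric $k_0\times k_0$ matrix $\tau$ with entries in $(L^2r^{-1/2}\mathbb Z)\cap[0,L^{-2}]$, and

$$R_\tau^2=\mathrm{diag}\Big(\tfrac{1+\kappa^2}2I+\tau,\ I_{k-k_0}\Big).$$

Since $\|\tau\|_2\le1/L$, we have $I\preceq R_\tau^2\preceq\kappa^2I$. There are at least $(r/L^8)^{k_0(k_0+1)/4}$ tags. This is at least $(d/L^9)^a$ if $k\le L$, and at least $M$ otherwise. In all cases, including $\kappa=1$, there are at least $d^{\min\{a,\nu\}(1-9\omega)}$ tags.

**Words.** A *word* is a set of $p$ positions of $[k]\times[r]$ in distinct columns. Its *checksum* is the sum of its column indices modulo $r$. We keep only the words with the most frequent checksum. Their number is at least $\binom rpk^p/r\ge d^{p(1-\omega)-1}$. Our choice of $p$ gives

$$p(1-\omega)-1+\min\{a,\nu\}(1-9\omega)\ge\nu+7.$$

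Since $m\le d^{\nu+7}$, we can assign a distinct tag–word pair $(\tau_i,\mathcal S_i)$ to each $i\in\{r+1,\dots,m\}$.

**The population.** Let $\epsilon\in(0,1/2)$ be chosen below. A task is $R_\tau Q$, where $Q$ is a spiked frame and $(\tau,U)$ is drawn in one of two ways.

- *Payload, with probability $1-\epsilon$.* Choose $i>r$ uniformly and set $\tau=\tau_i$. Put entries $\pm\sigma$ on the $q$ positions $\mathcal S_i\cup\{(1,i)\}$. The signs are uniform subject to having product $+1$.
- *Calibration, with probability $\epsilon$.* Use a fixed tag. Choose $j\in[r]$ with probability proportional to $j^3$, and put one entry $\xi$ at $(1,j)$. Independently of $j$, the value $\xi\in\{2\sigma,-\sigma\}$ is drawn so that $\mathbb E[\xi(1-\xi^2)]=0$.

The last condition forces $\Pr[\xi=2\sigma]\ge1/3$, so $\mathbb E\xi=\mathbb E\xi^3\ge2\sigma^3$. Tags do not change row spaces. By Lemma 7.4, this is an $(M,\kappa)$-population.

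Let $g_i^\top$ be the rows of $G$. Put $X=QG$, and let $x^\top$ be its first row.

**Lemma 7.5** (Moments given the secret). *Let $v_j=jg_j$ for $j\le r$. For a known $\alpha_0\ge\epsilon M^{-C}$,*

$$\mathbb E[x\mid G]=\alpha_0\sum_{j\le r}j^2v_j,\qquad\mathbb E[x^{\otimes3}\mid G]=\alpha_0\sum_{j\le r}v_j^{\otimes3}.\tag{12}$$

*Let $T\in\mathbb R^{k\times r}$ have rows $T_l^\top$, and put $\alpha_1=(1-\epsilon)q!\,\sigma^q/(m-r)$. Then*

$$\mathbb E\big[\mathbf 1_{\text{payload, tag }\tau}\langle T,X\rangle^q\mid G\big]=\alpha_1\sum_{i:\tau_i=\tau}\langle T_1,g_i\rangle\prod_{(l,j)\in\mathcal S_i}\langle T_l,g_j\rangle.\tag{13}$$

*Proof.* For a fixed payload index, $Q-U$ is symmetric and independent of the signs. A monomial of odd degree at most $q$ in the signs has mean zero, unless it is the product of all $q$ signs. Expanding $\langle T,X\rangle=\langle TG^\top,Q\rangle$ gives (13). It also shows that payloads contribute nothing to odd moments of degree below $q$.

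For a calibration task, $x=\xi g_j+\sqrt{1-\xi^2}\,z$, where $z$ is symmetric and independent of $\xi$ given $(j,G)$. Terms odd in $z$ vanish. In the third moment, the term quadratic in $z$ has coefficient $\mathbb E[\xi(1-\xi^2)]=0$. This gives (12), with $\alpha_0=\epsilon\,\mathbb E\xi^3/\sum_{j\le r}j^3$. □

### 7.6 Proof of the Attack

*Proof of Theorem 4.1.* Set $\epsilon=\sigma^qM^{-C'}$ and $J_0=\lceil\epsilon^{-2}M^{2C'}\rceil$. The constant $C'$ is chosen last, and the constants in the error bounds below do not depend on it. By (11), $J_0\le M^{q/2+4C'+15}$. This gives the claimed sample bound, and also $J_0\le e^s$.

*Step 1: read the tags and estimate moments.* Given a task, $QG$ is standard Gaussian. By (F4), with probability $1-e^{-4s}$, the leading $k_0\times k_0$ block of $(HG)(HG)^\top/r$ is within $C\sqrt{s/r}$ of that of $R_\tau^2$. This is less than half the spacing of the tag grid. By a union bound, rounding recovers all tags, and hence all matrices $X$, except with probability $e^{-3s}$. This step is unnecessary if $\kappa=1$.

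We estimate the tensors in (12), and $\mathbb E[\mathbf 1_{\text{tag }\tau}X^{\otimes q}\mid G]$ for every tag, by empirical means. With the true tags, the expected total squared error is at most $3\,\mathbb E\|X\|_F^{2q}/J_0\le3(3d)^q/J_0$. So with probability $1-1/M$, all errors are at most $M^CJ_0^{-1/2}$. By Markov's inequality again, the calibration contribution to the degree-$q$ tensor has norm at most $\epsilon M^C$ with probability $1-1/M$.

*Step 2: a good event for the secret.* Let $G_0$ consist of the first $r$ rows of $G$, and put $\lambda_j=g_{j1}/g_{j2}$ for $j\le r$. With probability $1-C/d$,

$$\max_{i\le m}\|g_i\|\le2\sqrt r,\qquad\|G_0^{-1}\|_2\le d^3,\qquad\min_{j\le r}|g_{j2}|\ge d^{-2},\qquad\min_{j\ne j'}|\lambda_j-\lambda_{j'}|\ge d^{-3}.\tag{14}$$

Each part follows by a union bound. The first uses the chi-square tail. For the second, the length of each column of $G_0^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. The last two use the bounded Gaussian and Cauchy densities.

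*Step 3: recover the anchors.* Let $V$ have columns $v_j$. The first two slices of $\sum_jv_j^{\otimes3}$ are $K_l=V\,\mathrm{diag}(v_{jl})_j\,V^\top$ for $l=1,2$. Hence $K_1K_2^{-1}=V\,\mathrm{diag}(\lambda_j)\,V^{-1}$. Its spectral projectors $E_j$ satisfy

$$E_jK_2e_2=v_{j2}^2\,v_j,\qquad E_j\sum_{i\le r}i^2v_i=j^2v_j.$$

The second coordinate of the first vector is $v_{j2}^3$, so that vector determines $v_j$. The second identity then determines the integer $j$, and hence $g_j$.

This procedure is stable. On (14), the norms of $V^{\pm1}$, $K_1$ and $K_2^{\pm1}$ are at most $d^C$. So is the norm of the resolvent of $K_1K_2^{-1}$ on the circle of radius $d^{-3}/3$ around each $\lambda_j$. By the resolvent identity, an input error $\eta'\le d^{-C}$ leaves one eigenvalue in each circle and moves each projector by at most $d^C\eta'$. The remaining divisions and cube roots involve quantities of magnitude at least $d^{-C}$, and $j$ is found exactly by rounding. We obtain $\hat G_0$ with

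$$\eta:=\|\hat G_0-G_0\|_F\le M^CJ_0^{-1/2}/\epsilon\le M^{C-C'}.$$

*Step 4: recover the other rows.* Divide (13) by $\alpha_1$ and substitute $T_l=G_0^{-1}z_l$. Then $\langle T_l,g_j\rangle=z_{lj}$ for $j\le r$, and the polynomial becomes

$$\sum_{i:\tau_i=\tau}\ \sum_{j\le r}(G_0^{-\top}g_i)_j\ z_{1j}\prod_{e\in\mathcal S_i}z_e.$$

These monomials are distinct. Indeed, if those of $(i,j)$ and $(i',j')$ agree, summing column indices modulo $r$ gives $j=j'$. Then $\mathcal S_i=\mathcal S_{i'}$, so $i=i'$. Reading the coefficients and multiplying by $G_0^\top$ therefore recovers every $g_i$.

It remains to bound the error. The symmetric tensor of (13), divided by $\alpha_1$, has norm at most $m(2\sqrt r)^q\le M^C$. By Step 1, it is known to within

$$M^C\sigma^{-q}\big(\epsilon+J_0^{-1/2}\big)\le M^{C-C'}.$$

The substitution using $\hat G_0$ acts on tensors with norm at most $(2d^3)^q\le M^C$. It differs from the exact substitution by at most $q(2d^3)^{q+1}\eta\le M^C\eta$. Extracting a coefficient costs a factor at most $q!\le M^4$. Hence $\|\hat G-G\|_F\le M^{C-C'}$, and we take $C'$ large enough. □

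### 7.7 Proof of the Capacity Law

*Proof of Theorem 4.2.* (i) If $J=0$, apply Theorem 3.1 with $b=1$. Otherwise $\Lambda\ge6(1+\nu\omega)$, so $a\le\nu$ and $\log_d\Gamma\le a+12\nu\omega$. Put $p=\lfloor\nu-\log_d\Gamma-6\rfloor$. Then

$$1\le2\Lambda-12\nu\omega-7\le p\le\nu\le L,\qquad\Gamma d^{p+2}\le Md^{-4}.$$

Since $(2d)^p\le M^2$, we have $(\sqrt M/(2d))^p\ge M^{p/2-2}\ge J$. Corollary 3.3 gives the claim, because $d^2t\le Md^{-4}$ and $M^{-1/5}\le1/d$.

(ii) Use the population and the estimate $\hat G$ of Theorem 4.1. Take any $H,H'$ of norm at most $\kappa+1$ with $\|H-H'\|_2\ge M^{-\beta}$. Since $\Delta\ge M^{-\beta}$, every target has such a neighbour. The observer selects whichever of $H\hat G$ and $H'\hat G$ is closer to the new specification. If recovery succeeds, she is correct whenever

$$\|(H-H')G\|_F>2(\kappa+1)M^{-\beta-1}.$$

The left side stochastically dominates $M^{-\beta}|\mathcal N(0,1)|$, so this fails with probability at most $C/M$. Her advantage is therefore at least $1-C/d$. □

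### 7.8 Summary of the Proof Chain

Near-orthogonality makes the high-degree dependence of a specification's law on $G$ small. Within each covariance cell, the low-degree dependence has a short description, and such a description says little about the sketch of a random target. The hard population places a separate row of $G$ in each tag–word pair. It thereby uses nearly all the parameters that the compression theorem allows, and the two bounds meet at the exponent $\Lambda$ up to $O(1+\nu\omega)$.
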